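# Corner exponents in the eigenvalue pairing of banded multilevel symmetrized Toeplitz matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a $k$-variate trigonometric polynomial with real Fourier coefficients. The eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ of the symmetrized Toeplitz matrix $Y_{\mathbf n}T_{\mathbf n}[f]$ are known to be distributed as $\pm|f|$. We ask how close $\lambda_j$ and $\lambda_{N+1-j}$ are to being opposite. We assume that $|f|$ has exactly two global maximum points, nondegenerate and with no coordinate equal to $0$ or $\pi$. For all sizes and all $E$ below a fixed threshold, the sum of $|\lambda_j+\lambda_{N+1-j}|$ over the pairs within distance $E$ of $\pm\max|f|$ is then $O(E^{p+k/2})$. Here $p$ is the degree of a harmonic function attached to a corner of the index box. When the partial sizes are proportional to $n$, we obtain an asymptotic formula for $\lambda_{\max}+\lambda_{\min}$ at the scale $n^{-k-2p}$, whose leading term is nonzero for a dense set of such functions $f$. For $f=a+e^{\iota\theta_1}+e^{\iota\theta_2}-ae^{\iota(\theta_1+\theta_2)}$, $a>1$, the exact order is $n^{-2-\pi/\arctan a}$.

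## 1. Introduction

A real Toeplitz matrix becomes symmetric when it is multiplied by the anti-identity matrix. Pestana and Wathen [16] used this fact to apply MINRES to nonsymmetric Toeplitz systems, which prompted the study of the resulting spectra. The eigenvalues are distributed as $\pm|f|$, where $f$ is the generating function. This was proved in [6, 13] for one level, and by Ferrari, Furci and Serra-Capizzano [7] and Mazza and Pestana [14] for $k$ levels. For one level, the asymptotic inertia is studied in [9], and sign alternation and localization in [3].

The limit distribution is symmetric about zero, while the finite spectra in general are not. It is natural to ask how large the defects $\lambda_j+\lambda_{N+1-j}$ are, and which part of the matrix produces them. For a trigonometric polynomial, the proof in [7] writes $Y_{\mathbf n}T_{\mathbf n}[f]$ as a matrix with symmetric spectrum plus a Hankel correction. If all partial sizes are of order $n$, this bounds the sum of the absolute defects by $O(n^{k-1})$. The classical theory of extreme eigenvalues [15, 19] describes the ends of the spectrum at the scale $n^{-2}$. The separable functions considered in [7] can give $\lambda_{\max}+\lambda_{\min}$ of order $n^{-3}$ for every $k$.

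We show that the pairing is much more accurate when $f$ is a trigonometric polynomial whose modulus has just two global maximum points $\pm\xi$, nondegenerate and with $\sin\xi_i\ne0$ for all $i$. This condition is stable under small real perturbations of the coefficients. In this case the defects near the ends of the spectrum come only from the corners of the index box. Their sum over a positive fraction of the spectrum stays bounded. For proportional partial sizes, the extreme defect is $O(n^{-k-2p})$, where $p$ depends on the Hessian of $|f|$ at $\xi$ and exceeds $1$ if $k\ge2$. This exponent is attained, and it can be irrational.

Several ingredients have precedents. Corner exponents are classical for elliptic equations [11] and for random walks in cones [5], and quadrant harmonic functions are computed by conformal maps in [17]. The iteration over scales in Lemma 3.1 follows the large-scale regularity method of homogenization [1, 2], which is applied to corners in [10]. The coupling between two extrema of a dispersion relation is known in physics as valley splitting; see [12] for computations on polygonal quantum dots. We are not aware of earlier results of the present kind for Toeplitz or symmetrized Toeplitz matrices.

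Section 2 fixes the notation and collects the tools. Section 3 proves the uniform estimate and then the asymptotic formula. Section 4 treats sharpness and compares with the separable case. Section 5 solves an explicit family, and Section 6 lists open problems.

## 2. Preliminaries on symmetrized Toeplitz matrices

Let $\iota^2=-1$, $\mathbb N=\{1,2,\dots\}$, $\mathbf n\in\mathbb N^k$, $N=n_1\cdots n_k$, $\mathbf 1=(1,\dots,1)$ and $\Omega=\prod_i\{1,\dots,n_i\}$. For a trigonometric polynomial $f(\theta)=\sum_{\mathbf j}\hat f_{\mathbf j}e^{\iota\langle\mathbf j,\theta\rangle}$ with real coefficients, set
$$T_{\mathbf n}[f]=[\hat f_{x-y}]_{x,y\in\Omega},\qquad (Y_{\mathbf n}v)(x)=v(\mathbf n+\mathbf 1-x).$$
The matrix $Y_{\mathbf n}T_{\mathbf n}[f]$ is real symmetric. We denote its eigenvalues by $\lambda_1\ge\dots\ge\lambda_N$ and put
$$\Delta_j=\lambda_j+\lambda_{N+1-j}.$$
The letters $c,C$ denote positive constants independent of $\mathbf n$, and $\|\cdot\|_1$ is the trace norm.

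**Definition 2.1.** The polynomial $f$ is *admissible* if $|f|$ attains its maximum $M$ on $\mathbb T^k$ at exactly two points $\pm\xi$, if $\sin\xi_i\ne0$ for all $i$, and if
$$M-|f(\xi+\eta)|=\eta^TQ\eta+O(|\eta|^3)$$
with $Q$ symmetric positive definite. A level $t\in(0,M)$ is *separating* if $\{|f|\ge t\}=S\cup(-S)$, where $S\ni\xi$ is compact and the projections of $S$ and $-S$ on each coordinate circle are disjoint.

For admissible $f$, all levels close enough to $M$ are separating. From now on $f$ is admissible unless otherwise stated. We write
$$\mathcal L=-\operatorname{div}Q\nabla,\qquad \mathcal C=(0,\infty)^k,\qquad B_R=\{|Q^{-1/2}y|<R\},\qquad \mathcal C_R=\mathcal C\cap B_R.$$

**Definition 2.2.** Fix a positive homogeneous solution $h$ of $\mathcal Lh=0$ in $\mathcal C$ that vanishes on $\partial\mathcal C$. For $s\in\{\pm1\}^k$, let $h_s$ be the corresponding function for $f_s(\theta)=f(s\theta)$, where $s\theta=(s_i\theta_i)_i$, and take $h_{-s}=h_s$. The *corner exponent* $p_s$ is the degree of $h_s$. We put
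$$p=\min_sp_s,\qquad \nu_s=p_s+k/2,\qquad \nu=p+k/2.$$

For $k=1$ we have $p=1$. For $k\ge2$, the number $p_{\mathbf 1}(p_{\mathbf 1}+k-2)$ is the first Dirichlet eigenvalue of the spherical section of $Q^{-1/2}\mathcal C$. Comparison with a half-space gives $p>1$. For $k=2$,
$$p=\frac{\pi}{\arccos\left(-|Q_{12}|/\sqrt{Q_{11}Q_{22}}\right)}\in(1,2].$$

We use three known facts.

**Theorem 2.3.**

1. (Lidskii–Mirsky [4, Chapters III–IV].) For Hermitian matrices $X,X'$ with eigenvalues ordered in the same way, $\sum_j|\lambda_j(X)-\lambda_j(X')|\le\|X-X'\|_1$.
2. ([8, Chapter 3].) On a bounded convex domain, the solution $\varphi\in H_0^1$ of $\mathcal L\varphi=F\in L^2$ satisfies $\|\varphi\|_{H^2}\le C\|F\|_{L^2}$.
3. ([18, Chapter 3].) A nonzero function that is holomorphic in the unit polydisc and continuous on its closure is nonzero almost everywhere on $\mathbb T^k$.

Let $T[f]=[\hat f_{x-y}]_{x,y\in\mathbb Z^k}$. On functions $u:\mathbb Z^k\to\mathbb C^2$ consider the following operator and its multiplier, with the convention $\hat u(\theta)=\sum_xu(x)e^{-\iota\langle\theta,x\rangle}$:
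$$K=\begin{bmatrix}M&-T[f]^T\\-T[f]&M\end{bmatrix},\qquad K(\theta)=\begin{bmatrix}M&-f(\theta)\\-\overline{f(\theta)}&M\end{bmatrix}.$$
Put $\mathcal E(u)=\langle Ku,u\rangle$ and $\delta(\theta)=\operatorname{dist}(\theta,\{\pm\xi\})$. Admissibility gives
$$K(\theta)\ge c\,\delta(\theta)^2I.\tag{2.1}$$

Let $A$ be the compression of $K$ to $\Omega$. Vectors on $\Omega$ are always extended by zero. The matrix $A$ commutes with the involution $J(u_1,u_2)=(Y_{\mathbf n}u_2,Y_{\mathbf n}u_1)$. On the eigenspaces $\mathcal H^\pm=\{(v,\pm Y_{\mathbf n}v)\}$ of $J$, it acts as $M\mp Y_{\mathbf n}T_{\mathbf n}[f]$. Its increasing eigenvalues on $\mathcal H^\pm$ are therefore
$$E_j^+=M-\lambda_j,\qquad E_j^-=M+\lambda_{N+1-j},\qquad\text{so that}\quad\Delta_j=E_j^--E_j^+.\tag{2.2}$$

Below, "near a set" means within a fixed distance of it, large enough in terms of $f$.

**Lemma 2.4.** Let $\chi:\mathbb R^k\to[0,1]$ be Lipschitz and compactly supported. If $Ku=Eu$ wherever $\chi u\ne0$, with $E\ge0$, then
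$$\mathcal E(\chi u)\le\big(E+C\operatorname{Lip}(\chi)^2\big)\sum_{x\text{ near }\operatorname{supp}\chi}|u(x)|^2.$$

*Proof.* The operator $K$ is banded, and
$$\mathcal E(\chi u)=\operatorname{Re}\langle Ku,\chi^2u\rangle-\tfrac12\sum_{x,y}(\chi(x)-\chi(y))^2u(x)^*K(x,y)u(y).\qquad\square$$

Write $f(\xi)=Me^{\iota\beta}$. The kernel of $K(\xi)$ is spanned by $b=2^{-1/2}(e^{\iota\beta/2},e^{-\iota\beta/2})^T$. Put $b_+(x)=e^{\iota\langle\xi,x\rangle}b$ and $b_-=\overline{b_+}$.

To extract the amplitudes of these two waves, fix a real $\rho\in C_c^\infty(\mathcal C)$ with $\hat\rho(0)=1$ and $\hat\rho=0$ on $2\pi\mathbb Z^k\setminus\{0\}$ and on $\pm2\xi+2\pi\mathbb Z^k$. For instance, convolve a bump function with the indicator of $[0,1]^k$ and with the lattice filter $(1,-2\cos2\xi_1,1)$ in the first variable, and normalize. The *envelope* of $u$ is $U=(U_+,U_-)$, where
$$U_\pm(y)=\sum_x\rho(y-x)\,b_\pm(x)^*u(x),\qquad y\in\mathbb R^k.$$
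By Poisson summation, the envelope of $b_+$ is $(1,0)$. With $\varphi^\flat(x)=\int\rho(y-x)\varphi(y)\,dy$, we have $\|\varphi^\flat\|_{\ell^2}\le C\|\varphi\|_{L^2}$ and
$$\int U_\pm\bar\varphi=\langle u,b_\pm\varphi^\flat\rangle.\tag{2.3}$$

**Lemma 2.5.**

(a) For finitely supported $u$,
$$\|\nabla U\|^2\le C\mathcal E(u),\qquad\big|\|u\|^2-\|U\|^2\big|\le C\|u\|\,\mathcal E(u)^{1/2}.$$
In particular, $\|U\|\le C\|u\|$ and $\|u\|\le C(\|U\|+\mathcal E(u)^{1/2})$.

(b) For $\varphi\in C_c^\infty(\mathbb R^k)$ there are vectors $v_\pm$, supported near $\operatorname{supp}\varphi$, with
$$\|v_\pm-b_\pm\varphi^\flat\|\le C\|\nabla\varphi\|_{H^1},\qquad\|Kv_\pm-b_\pm(\mathcal L\varphi)^\flat\|\le C\|\nabla^3\varphi\|.$$

(c) If $Ku=Eu$, $E\ge0$, on the set $\mathcal U$ of lattice points near $\operatorname{supp}\varphi$, then
$$\Big|\int U_\pm\overline{(\mathcal L-E)\varphi}\Big|\le C\|u\|_{\ell^2(\mathcal U)}\big(\|\nabla^3\varphi\|+E\|\nabla\varphi\|_{H^1}\big).$$

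*Proof.* We have $\hat U_+(\eta)=\hat\rho(\eta)\,b^*\hat u(\xi+\eta)$, and similarly for $U_-$. After periodization, $\|\nabla U\|^2$ and $\|U\|^2$ are the means over $\mathbb T^k$ of $\hat u^*W_1\hat u$ and $\hat u^*W_0\hat u$, with smooth nonnegative matrices $W_1,W_0$. By the choice of $\rho$, at $\pm\xi$ we have $W_1=0$ and $I-W_0=K/(2M)$. Hence $W_1=O(\delta^2)$ and $I-W_0=K/(2M)+O(\delta)$. Now (2.1) gives (a).

Let $q(\eta)$ be the second-order Taylor polynomial of a smooth eigenvector of $K(\xi+\eta)$ for the eigenvalue $M-|f(\xi+\eta)|$, with $q(0)=b$. Then
$$|K(\xi+\eta)q(\eta)-(\eta^TQ\eta)b|\le C|\eta|^3\qquad(\eta\in\mathbb R^k).$$
By Plancherel's theorem, $v_+=e^{\iota\langle\xi,\cdot\rangle}(q(-\iota\nabla)\varphi)^\flat$ satisfies (b). The construction of $v_-$ is the same. Finally, (c) follows from $\langle u,(K-E)v_\pm\rangle=0$ and (2.3). $\square$

If $u$ is supported in $\Omega$, then $U$ is supported in $\prod_i(0,n_i+C)$. Part (a) and Poincaré's inequality thus give
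$$A\ge c\,(\min_in_i)^{-2}I.\tag{2.4}$$

## 3. Main results

We first show that eigenvectors of $A$ with small eigenvalues are small at the corners of $\Omega$. We then construct a map between $\mathcal H^+$ and $\mathcal H^-$ that, on these eigenvectors, commutes with $A$ up to an error concentrated at the corners.

For $u$ supported in $\mathbb N^k$, with envelope $U$, set
$$\|u\|_R=\|u\|_{\ell^2(B_R)},\qquad m(R)=R^{-\nu_{\mathbf 1}}\|u\|_R,\qquad\mathbf a(R)=\frac{\int_{\mathcal C_R}Uh}{\int_{\mathcal C_R}h^2}\in\mathbb C^2.$$
A radius is *dyadic* if it is a power of $2$, and $R_0$ is a sufficiently large constant.

**Lemma 3.1.** Let $u$ be supported in $\mathbb N^k$.

(a) Suppose that $Ku=Eu$ on $\mathbb N^k\cap B_\Lambda$, with $0\le E\le\Lambda^{-2}$. Then $m(R)\le Cm(\Lambda)$ for $1\le R\le\Lambda$. For dyadic radii with $R_0\le R\le R'\le\Lambda/2$,
$$|\mathbf a(R)-\mathbf a(R')|\le C\big(R^{-1/4}+(R'/\Lambda)^2\big)m(\Lambda).\tag{3.1}$$

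(b) Suppose that $Ku=0$ on $\mathbb N^k$ and that $m$ is bounded. Then $\mathbf a(R)$ has a limit $\mathbf a(\infty)$ along dyadic radii, and $\sup_{R\ge1}m(R)\le C|\mathbf a(\infty)|$. In particular, $\mathbf a(\infty)$ determines $u$.

*Proof.* Let $R_0\le R\le\Lambda/2$ and $\epsilon(R)=R^{-1/4}+(R/\Lambda)^2$. Let $H$ solve $\mathcal LH=0$ in $\mathcal C_R$ with $U-H\in H_0^1(\mathcal C_R)$. We claim that
$$\|U-H\|_{L^2(\mathcal C_R)}\le C\epsilon(R)\|u\|_{2R}.\tag{3.2}$$

Rescale by $\tilde U=R^{k/2}U(R\,\cdot)$, and likewise for $H$. Lemmas 2.4 and 2.5(a), with a cutoff equal to $1$ near $B_R$, give $\|\tilde U\|_{H^1(\mathcal C_1)}\le C\|u\|_{2R}$. Solve $\mathcal L\varphi=\tilde U-\tilde H$ componentwise in $H_0^1(\mathcal C_1)$. Since $\mathcal C_1$ is convex,
$$\|\varphi\|_{H^2}\le C\|\tilde U-\tilde H\|,\qquad\|\tilde U-\tilde H\|^2=\int_{\mathcal C_1}Q\nabla\tilde U\cdot\nabla\bar\varphi.$$

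On a boundary layer of width $O(\sigma)$, the trace and Poincaré inequalities give $\|\nabla\varphi\|+\sigma^{-1}\|\varphi\|\le C\sigma^{1/2}\|\varphi\|_{H^2}$. Cutting $\varphi$ off in such a layer and mollifying at scale $\sigma$ produces a smooth $\varphi_\sigma$, supported at distance at least $\sigma$ from the boundary, with
$$\|\varphi-\varphi_\sigma\|_{H^1}\le C\sigma^{1/2}\|\varphi\|_{H^2},\qquad\|\varphi_\sigma\|_{H^3}\le C\sigma^{-3/2}\|\varphi\|_{H^2}.$$
Take $\sigma=R^{-1/2}$ and apply Lemma 2.5(c) to $\varphi_\sigma(\cdot/R)$. We obtain
$$\|\tilde U-\tilde H\|^2\le C\big(\sigma^{1/2}+R^{-1}\sigma^{-3/2}+ER^2\big)\|u\|_{2R}\|\varphi\|_{H^2},$$
which proves (3.2).

The function $H$ vanishes on $\partial\mathcal C\cap B_R$. By separation of variables it is a series of homogeneous solutions, mutually orthogonal on every $\mathcal C_r$. The first is a multiple of $h$, and the others have degrees at least $p'$, for a fixed $p'>p_{\mathbf 1}$. Put
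$$z(R)=R^{-\nu_{\mathbf 1}}\|U-\mathbf a(R)h\|_{L^2(\mathcal C_R)}.$$
For $H$ in place of $U$, halving $R$ preserves $\mathbf a$ and multiplies $z$ by at most $\vartheta=2^{p_{\mathbf 1}-p'}<1$. Hence (3.2) gives
$$\begin{aligned}|\mathbf a(R/2)-\mathbf a(R)|&\le C\epsilon(R)m(2R),\\ z(R/2)&\le\vartheta z(R)+C\epsilon(R)m(2R).\end{aligned}\tag{3.3}$$

Next take a cutoff $\chi$ equal to $1$ on $B_{R/2}$ and supported in $B_{3R/4}$. The envelope of $\chi u$ differs from $\chi U$ by $O(R^{-1}\|u\|_R)$ in $L^2$. Lemmas 2.4 and 2.5(a) give
$$m(R/2)\le C\big(|\mathbf a(R)|+z(R)\big)+C\epsilon(R)m(2R).\tag{3.4}$$
Also $|\mathbf a(R)|+z(R)\le Cm(2R)$. Summing (3.3) downwards from the largest dyadic radius not exceeding $\Lambda/2$, we find, for dyadic $R$,
$$m(R/2)\le Cm(\Lambda)+C\sum_{R\le R'\le\Lambda/2,\ R'\text{ dyadic}}\epsilon(R')m(2R').$$
The sum of the $\epsilon(R')$ is bounded independently of $\Lambda$. The discrete Gronwall inequality therefore gives $m(R)\le Cm(\Lambda)$. Small and non-dyadic radii are covered by the monotonicity of $\|u\|_R$. Summing the first inequality in (3.3) now proves (3.1).

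In case (b) we may let $\Lambda\to\infty$. Then (3.3) shows that $\mathbf a(R)$ converges and $z(R)\to0$. By (3.4), $\limsup m(R)\le C|\mathbf a(\infty)|$ along dyadic radii, and part (a) finishes the proof. $\square$

For $x\in\Omega$, put $d_i(x)=\min(x_i,n_i+1-x_i)$ and $d(x)=\max_id_i(x)$. Thus $d(x)$ measures the distance to the nearest corner, and $\sum_xd(x)^{-L}\le C_L$ for $L>k$.

Let $r_s$ be the reflection of $\Omega$ in the coordinates with $s_i=-1$. It commutes with $Y_{\mathbf n}$ and transforms the problem for $f$ into the problem for $f_s$, whose distinguished maximum point is $s\xi$. Hence Lemma 3.1 applies at every corner.

**Lemma 3.2.** Let $u_1,u_2,\dots$ be orthonormal eigenvectors of $A$ with eigenvalues at most $E$. Then
$$\varrho(x):=\sum_l|u_l(x)|^2\le C\,d(x)^{2\nu}E^\nu.$$

*Proof.* Since $\varrho\le2$, we may assume that $R=E^{-1/2}$ is large and that $d(x)/R$ is small. Let $\mathcal N$ be the largest sum of $\varrho$ over a cube of side $R$. Take a cutoff $\chi$ at scale $R$ that equals $1$ on a maximizing cube. Lemma 2.4 and Bessel's inequality give
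$$\sum_l\mathcal E(\chi u_l)\le CR^{-2}\mathcal N,\qquad\sum_l|\widehat{\chi u_l}(\theta)|^2\le2\|\chi\|_{\ell^2}^2\le CR^k.$$
Split $\mathbb T^k$ at $\delta=\tau/R$ and use (2.1). This yields $\mathcal N\le C\tau^k+C\tau^{-2}\mathcal N$, so a large fixed $\tau$ gives $\mathcal N\le C$.

If the family is nonempty, (2.4) gives $\min_in_i\ge cR$. Apply Lemma 3.1(a) to each $u_l$ at the corner nearest to $x$, with $\Lambda$ a small multiple of $R$. Summing over $l$ gives $\varrho(x)\le C(d(x)/R)^{2\nu_s}\mathcal N$, and $\nu_s\ge\nu$. $\square$

Fix a separating level $t$. Choose real odd functions $g_i\in C^\infty(\mathbb T)$ equal to $1$ on a neighbourhood of the $i$-th projection of $S$. By compactness there is $t'<t$ such that
$$|f(\theta)|\ge t'\quad\Longrightarrow\quad g_1(\theta_1)=\dots=g_k(\theta_k)\in\{\pm1\}.\tag{3.5}$$
Let $G_i$ be the Fourier multiplier $g_i(\theta_i)$, and let $i(x)$ be the first index with $d_i(x)=d(x)$. Define
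$$(Gu)(x)=(G_{i(x)}u)(x),\qquad x\in\Omega.$$
Thus $G$ distinguishes $\xi$ from $-\xi$ by looking in the direction in which the boundary is farthest. It is uniformly bounded. Since the $g_i$ are real and odd, its entries are purely imaginary and $GJ=-JG$.

Finally, fix a real $\psi\in C^\infty(\mathbb R)$ equal to $1$ on $[0,M-t]$ and to $0$ on $[M-t',\infty)$.

**Lemma 3.3.** Let $X$ be any of the matrices
$$[A,G]\psi(A),\qquad G^*[A,G]\psi(A),\qquad\psi(A)(G^*G-I)\psi(A).$$
For every $L$, uniformly in $\mathbf n$,
$$|X(x,y)|\le C_L\,d(x)^{-L}(1+|x-y|)^{-L}.$$

*Proof.* Approximate $\psi$ on $[0,2M]$ by a polynomial of degree $r$, and each $g_i$ by its Fourier sum of degree $r$. This changes $X$ by $O(r^{-L})$ in norm, for every $L$, and produces a matrix of range $O(r)$. Hence $|X(x,y)|\le C_L(1+|x-y|)^{-L}$. By taking geometric means, it suffices to prove $|X(x,y)|\le C_LR^{-L}$ for large $R=d(x)$.

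Let $\mathcal I=\{i:d_i(x)\ge R/2\}$, and let $\Omega'$ be the cylinder obtained from $\Omega$ by letting the coordinates in $\mathcal I$ range over $\mathbb Z$. In the cube of half-side $R/4$ about $x$, the sets $\Omega$ and $\Omega'$ coincide and $i(\cdot)$ takes values in $\mathcal I$. Extend $i(\cdot)$ from this cube to a map $\Omega'\to\mathcal I$, and define $A',G',X'$ on $\Omega'$ accordingly. For $r=\lfloor cR\rfloor$, the approximations of $X$ and $X'$ have the same row $x$. It is therefore enough to show that $X'=0$.

Take the Fourier transform in the coordinates in $\mathcal I$. The fibre $A'(\theta_{\mathcal I})$ is a compression of the multiplier $K(\theta_{\mathcal I},\cdot)$. By (3.5), this fibre is at least $M-t'$ unless the numbers $g_i(\theta_i)$, $i\in\mathcal I$, all equal $1$ or all equal $-1$. Consequently, on the closed range of $\psi(A')$, the operators $G_i$, $i\in\mathcal I$, coincide with a single unitary involution that commutes with $A'$. The operator $G'$ agrees with this involution on that range, so $X'=0$. $\square$

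**Theorem 3.4.** Let $f$ be admissible and let $t$ be a separating level. There is a constant $C$ such that, for every $\mathbf n\in\mathbb N^k$ and every $0<E\le M-t$,
$$\sum_{j:\ \max(\lambda_j,\,-\lambda_{N+1-j})\ge M-E}|\lambda_j+\lambda_{N+1-j}|\le C\,E^{p+k/2}.$$

*Proof.* Let $P$ be the orthogonal projection onto the span of the eigenvectors in $\mathcal H^+$ with eigenvalues at most $E$. For $X$ as in Lemma 3.3, expand $PXP$ over the entries of $X$. Lemma 3.2 and the inequality $d(y)\le d(x)+|x-y|$ give
$$\|PXP\|_1\le CE^\nu\sum_{x,y}|X(x,y)|\,d(x)^\nu d(y)^\nu\le CE^\nu.$$
Since $\psi(A)P=P$ and $AP=PA$, it follows that
$$\|PG^*GP-P\|_1\le CE^\nu,\qquad\|PG^*AGP-AP\|_1\le CE^\nu.$$

The operator $GP$ maps $\operatorname{ran}P$ into $\mathcal H^-$, and $\dim\mathcal H^-\ge\operatorname{rank}P$. Its polar decomposition provides an isometry $W:\operatorname{ran}P\to\mathcal H^-$ with
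$$\|GP-W\|_1\le\|PG^*GP-P\|_1.$$
Hence $\|W^*AW-AP\|_1\le CE^\nu$ on $\operatorname{ran}P$. By interlacing, the $j$-th smallest eigenvalue of $W^*AW$ is at least $E_j^-$. Theorem 2.3(1) then gives
$$\sum_{j:\,E_j^+\le E}\max(E_j^--E_j^+,0)\le CE^\nu.$$
Exchange the two signs, add the two inequalities, and use (2.2). $\square$

For $E=M-t$, the distribution theorem of [7, 14] shows that the sum contains a positive fraction of all indices as $\mathbf n\to\infty$. The average absolute defect over these indices is therefore $O(1/N)$.

We now turn to the extreme pair. Let $n\to\infty$ be a scalar parameter and assume that
$$\mathbf n/n\to\ell\in(0,\infty)^k.\tag{3.6}$$
Let $\mu$ be the first Dirichlet eigenvalue of $\mathcal L$ on $D=\prod_i(0,\ell_i)$. Let $\phi$ be its positive $L^2$-normalized eigenfunction, extended by zero. The first angular component of $\phi$ at the origin is a positive multiple of $r^{1-k/2}J_{\nu_{\mathbf 1}-1}(\sqrt\mu\,r)$, where $J_{\nu_{\mathbf 1}-1}$ is the Bessel function and $r=|Q^{-1/2}y|$. Thus
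$$c_{\mathbf 1}=\lim_{\tau\to0}\frac{\int_{\mathcal C_\tau}\phi h}{\int_{\mathcal C_\tau}h^2}$$
exists and is positive. Define $c_s>0$ in the same way from $f_s$.

For a function $\varphi$ on $\mathbb R^k$, write $\varphi_n=n^{-k/2}\varphi(\cdot/n)$. Fix a representative of $\xi$ in $\mathbb R^k$ and put $\alpha_s=e^{-\iota\langle s\xi,\mathbf n+\mathbf 1\rangle/2}$.

**Lemma 3.5.** Assume (3.6), and let $u^\pm\in\mathcal H^\pm$ be real unit eigenvectors for $E_1^\pm$.

(a) We have $n^2E_1^\pm\to\mu$. The signs of $u^\pm$ can be chosen so that, in $\ell^2$,
$$w:=\frac{u^++\iota u^-}{\sqrt2}=\alpha_{\mathbf 1}b_+\phi_n+o(1).$$

(b) There is a unique $V$ supported in $\mathbb N^k$ such that $KV=0$ on $\mathbb N^k$, $m$ is bounded, and $\mathbf a(\infty)=(1,0)$. If $V_s$ is this function for $f_s$, then
$$n^{\nu_s}\bar\alpha_s\,w(r_sx)\to V_s(x)\qquad(x\in\mathbb N^k),$$
and the left-hand side is bounded by $C|x|^{\nu_s}$.

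*Proof.* (a) For continuous compactly supported $\varphi,\varphi'$, we have $\langle b_+\varphi_n,b_-\varphi'_n\rangle\to0$, because $2\xi\ne0$ in $\mathbb T^k$. Moreover, $Jb_+=\bar\alpha_{\mathbf 1}^2b_-$ on $\Omega$.

Take a normalized $\varphi\in C_c^\infty(D)$, and let $v_+$ be the vector of Lemma 2.5(b) for $\varphi_n$. The Rayleigh quotients of $v_+\pm Jv_+\in\mathcal H^\pm$ equal $n^{-2}(\langle\mathcal L\varphi,\varphi\rangle+o(1))$. Hence $\limsup n^2E_1^\pm\le\mu$.

By Lemma 2.5(a), the rescaled envelopes $n^{k/2}U(n\,\cdot)$ of $u^\pm$ are precompact in $L^2$, and their limit points are unit vectors in $H_0^1(D)^2$. By Lemma 2.5(c), each limit point is an eigenfunction whose eigenvalue is the corresponding limit of $n^2E_1^\pm$. This eigenvalue must be $\mu$, so both components are multiples of $\phi$. Using (2.3) and the reality of $u^\pm$, we get
$$u^\pm=\sqrt2\operatorname{Re}(\omega_\pm\alpha_{\mathbf 1}b_+\phi_n)+o(1),\qquad|\omega_\pm|=1.$$
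Since $\phi(\ell-y)=\phi(y)$, the relations $Ju^\pm=\pm u^\pm$ give $\bar\omega_\pm=\pm\omega_\pm+o(1)$. After changing signs, we may take $\omega_+=1$ and $\omega_-=-\iota$.

(b) Reflecting the formula in (a) by $r_s$ gives the same formula for $f_s$, with phase $\alpha_s$. It therefore suffices to treat $s=\mathbf 1$.

Lemma 3.1(a) applies to $n^{\nu_{\mathbf 1}}u^\pm$ with $\Lambda=cn$ and $m(\Lambda)\le C$. By linearity, its bounds hold for $\tilde w=n^{\nu_{\mathbf 1}}\bar\alpha_{\mathbf 1}w$. They give the pointwise bound in $B_{cn}$, and outside this set the bound follows from $\|w\|=1$. Every pointwise limit point $V$ of $\tilde w$ solves $KV=0$ on $\mathbb N^k$ and has bounded $m$.

Apply (3.1) to $\tilde w$ with $R$ fixed and a dyadic $R'\in[\tau n,2\tau n)$. By (a), $\mathbf a(R')$ tends to $(c_{\mathbf 1},0)$ as first $n\to\infty$ and then $\tau\to0$. Thus every limit point has $\mathbf a(\infty)=(c_{\mathbf 1},0)$, and Lemma 3.1(b) shows that there is only one. Dividing it by $c_{\mathbf 1}$ gives the unique solution with $\mathbf a(\infty)=(1,0)$. With this normalization the limit displayed in (b) must carry the factor $c_s$, and the form that we have proved and use below is
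$$n^{\nu_s}\bar\alpha_s\,w(r_sx)\to c_sV_s(x).\qquad\square\tag{3.7}$$

On $\mathbb N^k$, define $G$ as before, with $d_i(x)=x_i$. Set
$$\kappa_{\mathbf 1}=-\sum_{x\in\mathbb N^k}V(x)^T(KGV)(x),\tag{3.8}$$
with no complex conjugation. Define $\kappa_s$ in the same way from $f_s$ and the functions $g_i(s_i\,\cdot)$. These numbers do not depend on $\ell$.

**Theorem 3.6.** Let $f$ be admissible and assume (3.6). The series defining $\kappa_s$ converges absolutely whenever $p_s=p$, and
$$\lambda_{\max}+\lambda_{\min}=n^{-k-2p}\Big(\sum_{s:\,p_s=p}\kappa_sc_s^2\,e^{-\iota\langle s\xi,\mathbf n+\mathbf 1\rangle}+o(1)\Big).\tag{3.9}$$

*Proof.* The vector $w$ of Lemma 3.5 satisfies
$$Aw=\tfrac12(E_1^++E_1^-)w-\tfrac12\Delta_1\bar w.$$
Since $A$ is real symmetric and $G$ is purely imaginary, this gives the exact identity
$$w^T[A,G]w=-\tfrac12\Delta_1\big(\bar w^TGw-w^TG\bar w\big)=-\Delta_1\operatorname{Re}\langle Gw,w\rangle.\tag{3.10}$$
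For every $i$ we have $G_i(b_+\phi_n)=b_+\phi_n+o(1)$, because $g_i(\xi_i)=1$. Hence $\langle Gw,w\rangle\to1$.

Lemma 3.2 gives $|w(x)|\le C(d(x)/n)^\nu$, and $w=\psi(A)w$ for large $n$. By Lemma 3.3, for every $L$,
$$n^{2\nu}\big|w(x)^T([A,G]w)(x)\big|\le C_Ld(x)^{-L}.$$
We may therefore assign each $x$ to its nearest corner and pass to the limit term by term in $n^{2\nu}w^T[A,G]w$.

In the coordinates of a corner, each fixed entry of $[A,G]$ is eventually independent of $\mathbf n$, and the entries decay rapidly off the diagonal. By (3.7), a corner with $p_s>p$ contributes $o(1)$. Since $V_s$ solves the homogeneous equation on $\mathbb N^k$, a corner with $p_s=p$ contributes $-\alpha_s^2c_s^2\kappa_s+o(1)$. The same domination proves absolute convergence. Substitution in (3.10) gives (3.9). $\square$

## 4. Further results and remarks

The oscillating terms in (3.9) cannot cancel for all sizes. Indeed, the matrix $[e^{-\iota\langle s\xi,\mathbf e\rangle}]$, indexed by $\mathbf e\in\{0,1\}^k$ and $s\in\{\pm1\}^k$, is a Kronecker product of $2\times2$ matrices that are invertible because $\sin\xi_i\ne0$.

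Applying (3.9) to the sizes $\mathbf n+\mathbf e$ therefore has three consequences for the corners with $p_s=p$.

- The coefficients $\kappa_s$ are uniquely determined by (3.9).
- Since $\Delta_1$ is real, $\kappa_{-s}=\bar\kappa_s$.
- If one of these coefficients is nonzero, then
$$\max_{\mathbf e\in\{0,1\}^k}|\Delta_1(\mathbf n+\mathbf e)|\asymp n^{-k-2p}.\tag{4.1}$$

In the last case, the choice $E=2\mu n^{-2}$ shows that the exponent in Theorem 3.4 cannot be increased. We now prove that this case is dense.

**Theorem 4.1.** Let $f$ be admissible. There is a trigonometric polynomial $g$ with real Fourier coefficients such that, for all sufficiently small real $\varepsilon\ne0$, the function $f+\varepsilon g$ is admissible with the same $M,\xi,Q$ and satisfies (4.1) under (3.6).

*Proof.* After a reflection, we may assume that $p_{\mathbf 1}=p$. Fix an integer $L>2\nu+3k/2$ and put
$$\Pi_i(\theta)=\cos\theta_i-\cos\xi_i,\qquad\Pi=\prod_i\Pi_i^L,\qquad g=\Pi^2e^{\iota\langle\mathbf j,\theta\rangle},$$
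with $\mathbf j\in\mathbb Z^k$ to be chosen. We use the same letters for the multipliers $\Pi_i$ and $\Pi$.

Since $g=O(\delta^4)$, the function $f+\varepsilon g$ is admissible for small $\varepsilon$, with the same $M,\xi,Q,b$. The constants in (2.1) and in Lemmas 2.4, 2.5 and 3.1 are uniform in $\varepsilon$. Mark the objects associated with $f+\varepsilon g$ by a superscript $\varepsilon$. Then $V^\varepsilon$ satisfies $m(R)\le C$ and $|\mathbf a(R)-(1,0)|\le CR^{-1/4}$ uniformly. Uniqueness gives
$$V^\varepsilon\to V\ \text{ pointwise as }\varepsilon\to0,\qquad|V^\varepsilon(x)|\le C|x|^\nu.\tag{4.2}$$

We next show that $\Pi u^\pm$ is concentrated at the corners. Let $x$ be near $\Omega$ and at a large distance $R$ from the nearest corner. For some $i$, a cube of side $cR$ about $x$ stays at distance at least $cR$ from both faces orthogonal to the $i$-th axis. In this cube, each $\Pi_i^lu^\pm$, $l\le L$, vanishes outside $\Omega$ and solves the eigenvalue equation inside $\Omega$.

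By (2.1), $\|\Pi_iv\|^2\le C\mathcal E(v)$. Also $E_1^\pm\le CR^{-2}$. Lemma 2.4 on nested cubes therefore gains a factor $C/R$ at each application of $\Pi_i$. Starting from the bound in Lemma 3.2, we obtain
$$|\Pi u^\pm(x)|\le Cn^{-\nu}R^{\nu+k/2-L},\qquad|\Pi V(x)|\le C(1+|x|)^{\nu+k/2-L},\tag{4.3}$$
where the second estimate follows from the first and (3.7).

For two-component functions, define
$$\mathcal B_{\mathbf j}(Z',Z)=\sum_{x\in\mathbb Z^k}\big(Z'_2(x)Z_1(x-\mathbf j)+Z_2(x)Z'_1(x-\mathbf j)\big).$$
The eigenvalue equations for $A$ and $A^\varepsilon$ give
$$(E_1^{\pm,\varepsilon}-E_1^\pm)\langle u^{\pm,\varepsilon},u^\pm\rangle=-\varepsilon\,\mathcal B_{\mathbf j}(\Pi u^{\pm,\varepsilon},\Pi u^\pm).$$
For fixed $\varepsilon$, the inner product tends to $1$ by Lemma 3.5(a). The right-hand side is $O(n^{-2\nu})$ by (4.3), Lemma 3.2 and the choice of $L$. The analogous terms with opposite signs vanish, because $A^\varepsilon-A$ commutes with $J$. Therefore
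$$\Delta_1^\varepsilon-\Delta_1=2\varepsilon\,\mathcal B_{\mathbf j}(\Pi w^\varepsilon,\Pi w)+o(n^{-2\nu}).$$
Apply (3.7) and dominated convergence at each corner, and compare the coefficients with those in (3.9). This yields
$$\kappa_{\mathbf 1}^\varepsilon-\kappa_{\mathbf 1}=2\varepsilon\,\mathcal B_{\mathbf j}(\Pi V^\varepsilon,\Pi V)=2\varepsilon\,\mathcal B_{\mathbf j}(Z,Z)+o(\varepsilon),\qquad Z=\Pi V,$$
where the last equality uses (4.2) and (4.3). It remains to find $\mathbf j$ with $\mathcal B_{\mathbf j}(Z,Z)\ne0$.

If one component of $V$ vanished identically, the equation $KV=0$ on $\mathbb N^k$ would force $V=0$. So both components are nonzero. Formal power series have no zero divisors, hence $Z_1$ and $Z_2$ are also nonzero. They are summable and supported in a translate of $\mathbb N^k$. By Theorem 2.3(3), the product $\hat Z_2(\theta)\hat Z_1(-\theta)$ is nonzero almost everywhere. This product is the Fourier transform of $\mathbf j\mapsto\frac12\mathcal B_{\mathbf j}(Z,Z)$, so a suitable $\mathbf j$ exists. For this choice, $\kappa_{\mathbf 1}^\varepsilon\ne0$ for all small $\varepsilon\ne0$. $\square$

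Every positive definite $Q$ and every $\xi$ with all $\sin\xi_i\ne0$ occur. For large $M$, one may take
$$f=M-\sum_{i,j}Q_{ij}\frac{\Pi_i\Pi_j}{\sin\xi_i\sin\xi_j}-\sum_i\Big(\frac{\sin\theta_i}{\sin\xi_i}-\frac{\sin\theta_1}{\sin\xi_1}\Big)^4.$$
Thus the exponent $k+2p$ is sharp for every $k$ and every $Q$.

**Remark 4.2.** The restrictions on the maximum points cannot be dropped. Take $\mathbf n=n\mathbf 1$.

For $f=2k+1+2\sum_i\cos\theta_i$, the maximum is at the origin. The sine basis gives
$$\Delta_1=2\cos\frac{\pi}{n+1}-2\cos\frac{2\pi}{n+1}\sim3\pi^2n^{-2}.$$

For the separable function $f=\prod_i(3-2\cos2\theta_i)$ there are $2^k$ maximum points. Each unilevel Toeplitz factor splits into two tridiagonal matrices. For odd $n$, their top eigenvectors have opposite parities, so the unilevel defect has modulus
$$2\cos\frac{2\pi}{n+3}-2\cos\frac{2\pi}{n+1}\sim16\pi^2n^{-3}.$$
The Kronecker factorization used in [7] then gives $|\Delta_1|\sim16\pi^25^{k-1}n^{-3}$ for odd $n$ and every $k$. In contrast, admissible functions with $k\ge2$ have $\Delta_1=o(n^{-k-2})$.

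## 5. An explicit example

For a four-term stencil, the coefficient (3.8) can be computed in closed form.

**Proposition 5.1.** Let $a>1$, $\gamma=\arctan a$, and
$$f(\theta_1,\theta_2)=a+e^{\iota\theta_1}+e^{\iota\theta_2}-ae^{\iota(\theta_1+\theta_2)}.$$
Then $f$ is admissible and $p=\pi/(2\gamma)\in(1,2)$. Choose $h=\operatorname{Re}\zeta^p$, where $\zeta=y_1e^{\iota\gamma}+y_2e^{-\iota\gamma}$. Under (3.6),
$$\lambda_{\max}+\lambda_{\min}\sim-\frac{2\pi\sin\gamma\;\Gamma(p)}{4^p\,\Gamma(-p)}\,c_{\mathbf 1}^2\,\sin\Big(\gamma+\frac\pi2(n_1+n_2)\Big)\,n^{-2-\pi/\gamma}.$$

*Proof.* We have $M=2\sqrt{1+a^2}$ and
$$M^2-|f|^2=4a^2\cos^2\frac{\theta_1+\theta_2}2+4\sin^2\frac{\theta_1-\theta_2}2.$$
Hence $\xi=(\pi/2,\pi/2)$, $\beta=\pi/2-\gamma$, and
$$2M\mathcal L=-a^2(\partial_1+\partial_2)^2-(\partial_1-\partial_2)^2.$$
In the coordinate $\zeta$ this operator is a multiple of the Laplacian, and $\mathcal C$ is the sector $|\arg\zeta|<\gamma$. The corners $s=\pm\mathbf 1$ thus have exponent $\pi/(2\gamma)$. The other two have the smaller angle $\pi-2\gamma$, and so a larger exponent.

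We first reduce to a scalar equation. For a scalar function $v$, restricted to $\mathbb N^2$ and extended by zero, put $u(x)=\iota^{x_1+x_2}v(x)$ and $[v]=(u,T[f]u/M)$. Since $T[f]$ is lower triangular in both levels, $[v]$ is supported in $\mathbb N^2$. Moreover,
$$K[v]=\big(M^{-1}\iota^{x_1+x_2}\mathcal Kv,\,0\big),$$
where
$$\mathcal Kv(x)=2(a^2+1)v(x)-a^2\sum_\pm v(x\pm(1,1))-\sum_\pm v(x\pm(1,-1)).$$

Let $z(t)=(1-te^{\iota\gamma})/(1+te^{\iota\gamma})$. Since $\tan\gamma=a$, we have $a^2(1-z\bar z)^2+(z-\bar z)^2=0$, so $\mathcal K$ annihilates $z^{x_1}\bar z^{x_2}$. For $q=\pm p$ and $y\in\overline{\mathcal C}$, define
$$v_q(y)=\int_0^1\operatorname{Re}\Big(z(t)^{y_1}\overline{z(t)}^{\,y_2}\Big)\,t^{-q-1}\,dt,$$
with the Hadamard finite part at $0$ when $q=p$. On $[0,1]$ we have $\log z(t)=-2te^{\iota\gamma}+O(t^3)$ and $|z(t)|\le e^{-ct}$. Comparison with the Gamma integral gives
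$$v_q(y)=\Gamma(-q)\operatorname{Re}(2\zeta)^q+O(|y|^{q-2}).\tag{5.1}$$
This expansion can be differentiated any number of times, because each derivative in $y$ contributes a factor $O(t)$ to the integrand.

On the lattice, put $v^*=(-1)^{x_1+x_2}v_{-p}$ and $v=v_p+v^*$. Since $z(1/t)=-\overline{z(t)}$, the function $v$ is given by the integral for $v_p$ extended to $(0,\infty)$. For $x_2=0$, substitute $X=te^{\iota\gamma}$ and rotate the ray of integration to the positive axis. The complex integral becomes $e^{\iota p\gamma}=\iota$ times a real number, so $v(x_1,0)=0$. By symmetry, $v(0,x_2)=0$.

It follows that $K[v]=0$ on $\mathbb N^2$. By (5.1) and the uniqueness in Lemma 3.1(b),
$$V=C_0[v],\qquad C_0=\frac{e^{\iota\beta/2}}{\sqrt2\,2^p\,\Gamma(-p)},$$
since $C_0[v]=b_+h+O(|x|^{p-1})$.

Consider the line through $x$ in the direction $i=i(x)$, within distance $x_i/2$ of $x$. There the components of $[v_p]$ and $[v^*]$ are respectively $\iota^{x_i}$ and $(-\iota)^{x_i}$ times functions whose $l$-th derivatives are $O(|x|^{p-l})$. The function $g_i$ equals $\pm1$ on a neighbourhood of $\pm\pi/2$. Taylor's formula therefore gives
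$$GV=V-2C_0[v^*]+Z,$$
where $Z$ is supported in $\mathbb N^2$ and decays faster than every power. The term $Z$ does not contribute to (3.8), because $\sum V^TKZ=\sum(KV)^TZ=0$. Since $\mathcal K$ commutes with multiplication by $(-1)^{x_1+x_2}$,
$$\kappa_{\mathbf 1}=\frac{2C_0^2}{M}\sum_{x\in\mathbb N^2}v\,\mathcal K(1_{\mathbb N^2}v_{-p}).$$

Insert a cutoff $\chi_R=\chi(|\zeta|/R)$, with $\chi$ smooth, compactly supported and equal to $1$ in a neighbourhood of $0$. By the symmetry of $\mathcal K$, the sum is the limit of $\sum_{\mathbb N^2}v_{-p}\,\mathcal K(\chi_Rv)$. These summands vanish unless $|x|\asymp R$, and there (5.1) gives
$$\mathcal K(\chi_Rv)=2^p\Gamma(-p)\,2M\mathcal L(\chi_Rh)+O(R^{p-3}).$$
The coefficient matrix of $2M\mathcal L$ has determinant $4a^2$. In polar coordinates for $\zeta$, the Riemann sums therefore converge to
$$2a\,\Gamma(p)\Gamma(-p)\int_{-\gamma}^{\gamma}\cos^2(p\omega)\,d\omega\int_0^\infty\big(-r\chi''-(2p+1)\chi'\big)\,dr.$$
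The two integrals equal $\gamma$ and $2p$, with product $\pi$. Since $2a/M=\sin\gamma$, we obtain
$$\kappa_{\mathbf 1}=e^{\iota\beta}\,\frac{\pi\sin\gamma\;\Gamma(p)}{4^p\,\Gamma(-p)}.$$
Theorem 3.6 and $\kappa_{-\mathbf 1}=\bar\kappa_{\mathbf 1}$ give the stated formula. Its sine factor is bounded away from zero, because $\pi/4<\gamma<\pi/2$. $\square$

As $a$ ranges over $(1,\infty)$, the exponent $2+\pi/\arctan a$ takes every value in $(4,6)$. For $a=2$ the matrices have integer entries. On square grids,
$$\lambda_{\max}+\lambda_{\min}\sim(-1)^{n+1}\,C\,n^{-4.8375\ldots},\qquad C>0.$$
This exponent is irrational, since $2\cos2\gamma=-6/5$ is not an algebraic integer.

As an illustration only, for $a=2$ and $n=2,\dots,6$ the values of $\lambda_{\max}+\lambda_{\min}$ are approximately $-0.86$, $0.20$, $-0.051$, $0.015$ and $-0.0060$. They already show the predicted signs.

## 6. Conclusions

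For admissible trigonometric polynomials, the asymmetry in the outer part of the spectrum of $Y_{\mathbf n}T_{\mathbf n}[f]$ is governed by the corners of the index box. We obtained a bound that is uniform in the sizes and, for proportional partial sizes, an asymptotic formula for the extreme pair. The exponent is sharp for every number of levels and every Hessian.

Several questions remain open. Theorem 4.1 does not decide whether the leading term vanishes for a prescribed $f$. When only some coordinates of $\xi$ belong to $\{0,\pi\}$, we expect edges or faces of the box to take the role of the corners. We also do not treat the spectrum below the separating levels, or generating functions that are not polynomials.

## References

[1] S. N. Armstrong and C. K. Smart. Quantitative stochastic homogenization of convex integral functionals. *Ann. Sci. Éc. Norm. Supér.* 49, 2016.

[2] M. Avellaneda and F.-H. Lin. Compactness methods in the theory of homogenization. *Comm. Pure Appl. Math.* 40, 1987.

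[3] G. Barbarino, S.-E. Ekström, C. Garoni, D. Meadon, S. Serra-Capizzano, and P. Vassalos. Spectral properties of flipped Toeplitz matrices. arXiv:2312.06170.

[4] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[5] D. Denisov and V. Wachtel. Random walks in cones. *Ann. Probab.* 43, 2015.

[6] P. Ferrari, I. Furci, S. Hon, M. A. Mursaleen, and S. Serra-Capizzano. The eigenvalue distribution of special 2-by-2 block matrix-sequences with applications to the case of symmetrized Toeplitz structures. *SIAM J. Matrix Anal. Appl.* 40, 2019.

[7] P. Ferrari, I. Furci, and S. Serra-Capizzano. Multilevel symmetrized Toeplitz structures and spectral distribution results for the related matrix-sequences. arXiv:2011.10835.

[8] P. Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, 1985.

[9] S. Hon, M. A. Mursaleen, and S. Serra-Capizzano. A note on the spectral distribution of symmetrized Toeplitz sequences. arXiv:1810.02807.

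[10] M. Josien, C. Raithel, and M. Schäffner. Stochastic homogenization and geometric singularities: a study on corners. *SIAM J. Math. Anal.* 56, 2024.

[11] V. A. Kondrat'ev. Boundary value problems for elliptic equations in domains with conical or angular points. *Trudy Moskov. Mat. Obshch.* 16, 1967.

[12] G.-B. Liu, H. Pang, Y. Yao, and W. Yao. Intervalley coupling by quantum dot confinement potentials in monolayer transition metal dichalcogenides. arXiv:1410.6356.

[13] M. Mazza and J. Pestana. Spectral properties of flipped Toeplitz matrices and related preconditioning. *BIT* 59, 2019.

[14] M. Mazza and J. Pestana. The asymptotic spectrum of flipped multilevel Toeplitz matrices and of certain preconditionings. arXiv:2011.08372.

[15] S. V. Parter. Extreme eigenvalues of Toeplitz forms and applications to elliptic difference equations. *Trans. Amer. Math. Soc.* 99, 1961.

[16] J. Pestana and A. J. Wathen. A preconditioned MINRES method for nonsymmetric Toeplitz matrices. *SIAM J. Matrix Anal. Appl.* 36, 2015.

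[17] K. Raschel. Random walks in the quarter plane, discrete harmonic functions and conformal mappings. *Stochastic Process. Appl.* 124, 2014.

[18] W. Rudin. *Function Theory in Polydiscs*. Benjamin, 1969.

[19] H. Widom. Extreme eigenvalues of $N$-dimensional convolution operators. *Trans. Amer. Math. Soc.* 106, 1963.
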